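# Alternating Nearest Point Projections onto Two Subspaces of ℓ_p, p ≠ 2, Need Not Be Asymptotically Feasible

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaslavski proved that dynamic string-averaging of suitable nonexpansive mappings in a normed space produces approximate common fixed points, and he named relaxed nearest point projections as an application. We examine how much of this application survives outside Hilbert spaces. For every $p\in(1,\infty)$, $p\ne2$, and every $\gamma<\max\{1/2,1-1/p\}$, we construct two closed linear subspaces of $\ell_p$ and an orbit of alternating projections that stays at distance at least 1 from one of them and grows faster than $n^\gamma$. This range of exponents is best possible. Such orbits also exist for the under-relaxed sequential and simultaneous methods with any constant parameters. In contrast, in a uniformly convex and uniformly smooth Banach space, dynamic string-averaging is asymptotically feasible for two intersecting closed convex sets if one of them is bounded. This fails for three segments in $\ell_p^3$.

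## 1. Introduction

The theory of projection methods goes back to von Neumann [1], who proved that alternating orthogonal projections onto two closed subspaces of a Hilbert space converge in norm.

Throughout, $X$ is a real uniformly convex Banach space, and $P_Cx$ is the point of a nonempty closed convex set $C$ nearest to $x$. Given two such sets with a common point, consider the iteration
$$x_{n+1}=P_{C_1}P_{C_2}x_n. \tag{1}$$
We call a sequence *asymptotically feasible* if its distance from each of the given sets tends to zero.

In a Hilbert space, the sequence (1) is asymptotically feasible and converges weakly [2]; see [3] for rates. Norm convergence can fail for two convex sets [4], and for three subspaces visited in an irregular order [5], but the orbits remain bounded.

Zaslavski [6, Section 3] studied the dynamic string-averaging method of [7] in an arbitrary normed space, for nonexpansive mappings with a uniform decrease property (A1). He bounded the number of iterates that are not approximate solutions, and he obtained asymptotic feasibility under summable errors. His superiorization theorem rests on these results, and his Example 1 applies them to relaxed nearest point projections. That application is valid in Hilbert spaces. Elsewhere the projections need not be nonexpansive, so the proofs do not apply. Since the conclusions are much weaker than convergence, one could still hope that they hold in $\ell_p$.

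The earlier work known to us does not decide this. Stiles [8,9] showed that, in dimension at least three, convergence of (1) to $P_{C_1\cap C_2}x_0$ for all subspaces characterizes Hilbert spaces. This leaves room for convergence to another point. Positive results concern linear projections [10,11], or the different iteration built from the mappings $I-P_{C_i}$ [12]. We know of no earlier pair of subspaces of a uniformly convex and uniformly smooth space for which (1) diverges.

Our main result, Theorem 3, shows that for two subspaces of $\ell_p$, $p\neq2$, both boundedness and asymptotic feasibility can fail. Two elementary results delimit it. Theorem 1 shows that its growth exponent is optimal for (1). Theorem 2 recovers the conclusions of [6] for two sets, one of them bounded, when $X$ is also uniformly smooth.

We prescribe the orbit first and fit the problem to it afterwards, as in the interpolation approach to worst-case analysis [13]. Lemma 2 uses the mechanism behind Opial's example in $L_p$ [14].

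## 2. Alternating Projections in a Banach Space

Let $\delta_X$ and $\rho_X$ be the moduli of convexity and smoothness. We call $X$ *$q$-convex* if $\delta_X(t)\ge ct^q$ for some $c>0$, and *$r$-smooth* if $\rho_X(t)\le c't^r$ for some $c'$. The space $\ell_p$ is $\max\{p,2\}$-convex and $\min\{p,2\}$-smooth, and the normalized duality mapping $J$ of a 2-smooth space is Lipschitz [15].

**Theorem 1.** *Let $X$ be $q$-convex, let $C_1,C_2$ be closed convex sets with a common point, and let $(x_n)$ satisfy (1). Then $\|x_n\|=o(n^{1-1/q})$. If $X$ is both 2-convex and 2-smooth, then $(x_n)$ is asymptotically feasible.*

**Proof.** List the successive projections as $z_0=x_1$, $z_1=P_{C_2}x_1$, $z_2=x_2,\dots$ Put $t_k=\|z_{k+1}-z_k\|$ and $s_k=\|z_{k+1}-z_{k-1}\|$. We may assume that all $t_k>0$.

The points $z_{k-1}$, $z_{k+1}$ and their midpoint lie in the set onto which $z_k$ is projected. Hence $t_k\le t_{k-1}$, and then $t_k\le t_{k-1}(1-\delta_X(s_k/t_{k-1}))$. Thus $cs_k^q\le t_0^{q-1}(t_{k-1}-t_k)$ and
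$$\sum_k s_k^q<\infty. \tag{2}$$
Hölder's inequality, applied to the tails of this series, gives the first assertion.

Now let $X$ be 2-convex and 2-smooth, and let $z\in C_1\cap C_2$. Adding the variational inequalities
$$\langle J(z_{k-1}-z_k),z-z_k\rangle\le0,\qquad \langle J(z_k-z_{k+1}),z-z_{k+1}\rangle\le0,$$
we obtain
$$t_k^2\le\langle J(z_{k+1}-z_k)-J(z_{k-1}-z_k),\,z-z_k\rangle=O(s_k\sqrt k).$$
By (2), $\sum t_k^4/k<\infty$. Since $(t_k)$ is nonincreasing, it tends to zero. Theorem 1 is proved. ∎

## 3. The Dynamic String-Averaging Projection Method

Let $C_1,\dots,C_m$ be closed convex sets with a common point. As in [6, Example 1], put
$$P_i=(1-\lambda_i)I+\lambda_iP_{C_i},\qquad\lambda_i\in(0,1]. \tag{3}$$
Note that $\|x-P_ix\|=\lambda_i\operatorname{dist}(x,C_i)$.

Fix $\Delta>0$ and natural numbers $\bar q,\bar N$. A *string* is a composition of at most $\bar q$ mappings $P_i$. A sequence $(T_n)$ is *admissible* if each $T_n$ is a convex combination of strings with weights at least $\Delta$, and every $P_i$ occurs among any $\bar N$ consecutive $T_n$.

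**Theorem 2.** *Let $X$ be uniformly convex and uniformly smooth, let $m=2$, and let $\|x\|\le M$ for all $x\in C_1$.*

*(a) For each $\varepsilon>0$ there is $Q$ such that, for every admissible $(T_n)$ and every orbit $x_{n+1}=T_{n+1}x_n$ with $\|x_0\|\le M$,*
$$\operatorname{dist}(x_n,C_1)+\operatorname{dist}(x_n,C_2)\le\varepsilon\quad\text{for all }n\ge Q.$$

*(b) If $(T_n)$ is admissible and $\sum\|x_{n+1}-T_{n+1}x_n\|<\infty$, then $(x_n)$ is asymptotically feasible.*

**Proof.** The function $\Phi=\operatorname{dist}(\cdot,C_1)+\operatorname{dist}(\cdot,C_2)$ is convex and 2-Lipschitz. The triangle inequality gives $\Phi(P_{C_i}x)\le\Phi(x)$, and hence $\Phi(P_ix)\le\Phi(x)$. We claim that for all $R,\varepsilon>0$ there is $\eta>0$ such that
$$\Phi(x)\le R,\quad\operatorname{dist}(x,C_i)\ge\varepsilon\quad\Longrightarrow\quad\Phi(P_ix)\le\Phi(x)-\eta. \tag{4}$$

Choose $t\in(0,1]$ with $\rho_X(t(R+2M)/\varepsilon)\le t/4$. Let $z\in C_1\cap C_2$, $a=P_{C_i}x$, $v=x-a$ and $u=z-a$. Since $\Phi(a)\le R$, we have $\|u\|\le R+2M$. Since $a+tu\in C_i$, we have $\|v-tu\|\ge\|v\|$. The definition of $\rho_X$ therefore gives $\|v+tu\|\le(1+t/2)\|v\|$.

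Let $j$ be the other index. Comparing $a$ with $(x+tz)/(1+t)$, we find
$$\Phi(a)=\operatorname{dist}(a,C_j)\le\frac{\|v+tu\|+\operatorname{dist}(x,C_j)}{1+t}\le\Phi(x)-\frac{t\varepsilon}4.$$
By convexity, (4) holds with $\eta=\min\{\lambda_1,\lambda_2\}t\varepsilon/4$.

Put $\epsilon_n=\|x_{n+1}-T_{n+1}x_n\|$ and take $R\ge\Phi(x_0)+2\sum\epsilon_n$. Then $\Phi(x_n)\le R$, and the nonnegative numbers $\Phi(x_n)-\Phi(T_{n+1}x_n)$ have sum at most $R$. Call $n$ *good* if this number is less than $\Delta\eta$ and $\epsilon_n\le\varepsilon$.

For good $n$, each string of $T_{n+1}$ lowers $\Phi$ by less than $\eta$. By (4), each $P_i$ in it is applied within distance $\varepsilon$ of $C_i$, and so moves the point by at most $\varepsilon$. Hence, if $n,\dots,n+\bar N-1$ are good, admissibility gives
$$\Phi(x_n)\le2\bar N(\bar q+1)\varepsilon.$$
All large $n$ are good and $\varepsilon$ is arbitrary, so (b) follows. In (a) we may take $R=4M$. Then at most $R/(\Delta\eta)$ indices are not good, and $\Phi(x_n)$ is nonincreasing. Theorem 2 is proved. ∎

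**Example 1.** Theorem 2 fails for $m=3$, even for compact sets. In $\ell_p^3$, $p\ne2$, let
$$a_1=(-1,1,0),\quad a_2=(0,-1,1),\quad a_3=a_0=(1,0,-1),\quad z=\frac{2^{p-1}+1}{2-2^{p-1}}(1,1,1),$$
and let $C_i$ be the segment $[a_i,z]$. The derivative of $\|\cdot\|^p/p$ at $a_{i-1}-a_i$ has $i$-th coordinate $2^{p-1}$ and other coordinates $-1$. It annihilates $z-a_i$. Thus $P_{C_i}a_{i-1}=a_i$, and cyclic projections run around this triangle forever.

## 4. Two Subspaces of ℓ_p

Our main result shows that the boundedness assumption in Theorem 2 cannot be dropped either.

**Theorem 3.** *Let $1<p<\infty$, $p\ne2$, and $\gamma<\max\{1/2,1-1/p\}$. Fix $\lambda_1,\lambda_2\in(0,1]$ in (3), and fix one of the methods*
$$T=P_1P_2\qquad\text{or}\qquad T=wP_1+(1-w)P_2,\quad 0<w<1.$$
*Then there are closed linear subspaces $C_1,C_2\subset\ell_p$ and a point $x_0$ such that $x_n=T^nx_0$ satisfies*
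$$\operatorname{dist}(x_n,C_2)\ge1\quad\text{for all }n\ge0,\qquad\lim_{n\to\infty}n^{-\gamma}\|x_n\|=\infty.$$
*One can take $C_1=\{x:x(2i-1)=x(2i)\text{ for all }i\}$, for which $P_{C_1}$ is linear and has norm one.*

By Theorem 1, the assertion is false for (1) when $\gamma=\max\{1/2,1-1/p\}$. Combining Theorem 1 with Theorem 3 in $\ell_q$ or $\ell_r$ also gives the following.

**Corollary 1.** *Let $1<r\le2\le q<\infty$. The iteration (1) is asymptotically feasible for all starting points and all pairs of intersecting closed convex sets, in every $q$-convex and $r$-smooth Banach space, if and only if $q=r=2$.*

We build the orbit one coordinate at a time. The orthogonality conditions that make it an orbit form an infinite matrix, which is a sum of contributions from the coordinates. Some coordinates keep the orbit away from $C_2$. The others cancel their contribution, first approximately and then exactly.

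## 5. Auxiliary Results

For the sequential method, put $\sigma=1$ and $\nu=(1-\lambda_1)\lambda_2$. For the simultaneous method, rename $w\lambda_1$ and $(1-w)\lambda_2$ as $\lambda_1$ and $\lambda_2$, and put $\sigma=2$ and $\nu=\lambda_2$. In both cases let $\mu_i=1-\lambda_i$.

For a countably infinite set $\Gamma$, let $X$ consist of the pairs $(y,z)$ of elements of $\ell_p(\Gamma)$, with
$$\|(y,z)\|^p=\tfrac12\big(\|y+z\|_p^p+\|y-z\|_p^p\big).$$
This space is isometric to $\ell_p$, and $C_1=\{(y,0)\}$ corresponds to the subspace in Theorem 3. By convexity, $\|(y,z)\|\ge\max\{\|y\|_p,\|z\|_p\}$, so $P_{C_1}(y,z)=(y,0)$. Consequently,
$$P_{C_2}(y,z)=(y+d,z+e)\quad\Longrightarrow\quad T(y,z)=(y+\lambda_2d,\ \mu_1z+\nu e). \tag{5}$$

Sequences are indexed by $\mathbb Z$, and $(Sg)_n=g_{n-1}$. Define
$$U=\frac{(1-\mu_1S)(1-\mu_2S)}{\lambda_1\lambda_2},\qquad V=\frac{(1-S)(1-(\mu_1-\nu)S)}{\lambda_1\lambda_2},\qquad\chi=\frac{\lambda_1+\nu}{\lambda_1\lambda_2}.$$
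For the iteration (1), these are simply $U=1$, $V=1-S$ and $\chi=1$. In general, $U$ fixes constant sequences, and
$$U-V=\frac{(\lambda_2-\nu)S+(\nu-\mu_1\lambda_2)S^2}{\lambda_1\lambda_2}=S^\sigma. \tag{6}$$
For a smooth function $f$ on $\mathbb R$, restricted to $\mathbb Z$, Taylor's formula gives
$$\|Uf-f\|_\infty=O(\sup|f'|),\qquad\|Vf-\chi f'\|_\infty=O(\sup|f''|). \tag{7}$$

Put $\psi(t)=|t|^{p-1}\operatorname{sgn}t$ and
$$A(d,e)=\tfrac12\big(\psi(d+e)+\psi(d-e)\big),\qquad B(d,e)=\tfrac12\big(\psi(d+e)-\psi(d-e)\big).$$
These functions act on sequences termwise. Write $r\otimes s$ for the matrix $(r_ns_k)$. The *matrix* of a pair $(d,g)$ of real sequences is
$$\begin{aligned}D&=A(d,Ug)\otimes d+B(d,Ug)\otimes Vg\\&=\tfrac12\psi(d+Ug)\otimes(d+Vg)+\tfrac12\psi(d-Ug)\otimes(d-Vg).\end{aligned} \tag{8}$$

A *track* is a pair $(d,g)$ supported on a finite set of positive integers. A *family* is a countable collection of tracks such that each integer lies in the supports of only finitely many of them. The matrix of a family is the sum of the matrices of its tracks.

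Multiplying a track by $t^{1/p}$, $t>0$, multiplies its matrix by $t$. Hence the expected matrix of a random track with finitely many outcomes is the matrix of a finite family.

For a family $(d^i,g^i)_{i\in\Gamma}$, we write $d_n=(d_n^i)_i$ and $g_n=(g_n^i)_i$. These vectors have finite supports.

**Lemma 1.** *Suppose that all rows $n>n_0$ of the matrix of an infinite family vanish. Then there are a closed subspace $C_2\subset X$ and points $x_n$ such that, for $n>n_0$,*
$$x_n=Tx_{n-1},\qquad\operatorname{dist}(x_{n-1},C_2)\ge\|(Ug)_n\|_p,\qquad\|x_n\|\ge\lambda_2\|d_1+\dots+d_n\|_p.$$

**Proof.** Let $C_2$ be the closed span of the vectors $(d_k,(Vg)_k)$. Put
$$e=Ug,\qquad y_n=\lambda_2\sum_{k\le n}d_k,\qquad z=\frac{\nu(1-\mu_2S)g}{\lambda_1\lambda_2},$$
$$x_n=(y_n,z_n),\qquad b_n=x_{n-1}+(d_n,e_n).$$
Substitution gives
$$(1-\mu_1S)z=\nu e,\qquad(1-S)b=(1-\mu_2S)(d,Vg).$$
Since $b_n=0$ for $n\le0$, the second identity shows that every $b_n$ lies in $C_2$.

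The derivative of $\|\cdot\|^p/p$ at $(d_n,e_n)=b_n-x_{n-1}$, evaluated at $(d_k,(Vg)_k)$, is the $(n,k)$ entry of the matrix of the family. For $n>n_0$, this derivative therefore vanishes on $C_2$, and so $P_{C_2}x_{n-1}=b_n$. Now (5) gives $Tx_{n-1}=x_n$. Both inequalities follow from $\|(y,z)\|\ge\max\{\|y\|_p,\|z\|_p\}$. Lemma 1 is proved. ∎

The *size* of a term $r\otimes s$ is $\|r\|_\infty\|s\|_\infty$. We say that a matrix has *cost at most $(c_n)$* if it is a countable sum $\sum_ir_i\otimes s_i$ such that:

- $r_i$ and $s_i$ vanish outside a finite set $W_i$ of positive integers;
- each $n$ lies in finitely many $W_i$, and the sizes of the corresponding terms add up to at most $c_n$.

The next lemma cancels any such matrix exactly, except on the diagonal.

**Lemma 2.** *There is $K=K(p)$ with the following property. If $E$ has cost at most $(c_n)$, then some family has matrix $E+\operatorname{diag}(t_n)$, where $|t_n|\le Kc_n$.*

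**Proof.** Since $p\ne2$, the parallelogram with vertices $\pm(1,1)$, $\pm(2^{p-1},2)$ contains a square $[-a,a]^2$, $a>0$. It suffices to treat one nonzero term $r\otimes s$ using finitely many tracks supported in its set $W$. By scaling, we may assume that $\|r\|_\infty=\|s\|_\infty=a$.

For $n\in W$, choose independent random variables $\xi_n\in\{\pm1,\pm2\}$ with
$$\mathbb E\psi(\xi_n)=r_n,\qquad\mathbb E\xi_n=s_n.$$
Put $\xi_n=0$ outside $W$. The track $(\xi,0)$ has expected matrix $(\mathbb E[\psi(\xi_n)\xi_k])$. This agrees with $r\otimes s$ except at the entries $(n,n)$, $n\in W$, where it differs by at most $2^p+a^2$. Take $K=1+2^p/a^2$. Lemma 2 is proved. ∎

A positive diagonal entry can be supplied by a track with a single nonzero term. To absorb the errors $t_n$, we need a source of negative diagonal entries.

**Lemma 3.** *There are $c_*>0$ and uniformly bounded random sequences $d^*,g^*$, each term of which takes finitely many values, whose matrix $D^*$ satisfies*
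$$\mathbb ED^*(n,k)=1-c_*\mathbf 1_{n=k}+R(n,k),$$
*where $|R(n,k)|\le c_*/(30K)$, and $R(n,k)=0$ for $|n-k|>3$.*

**Proof.** Let $(\alpha,\beta)=(1,0)$ if $p>2$, and $(\alpha,\beta)=(0,1)$ if $p<2$. Let $\xi_n$ be independent symmetric signs. For small $\tau>0$, put
$$g_n=\frac{\alpha-\beta}2+2\tau\xi_{n+\sigma},\qquad d_n=\alpha+\tau\xi_n-(Ug)_n.$$
By (6),
$$(d+Ug)_n=\alpha+\tau\xi_n,\qquad(d+Vg)_n=\tfrac12-\tau\xi_n,$$
$$(d-Ug)_n=\beta+\tau Y_n,\qquad(d-Vg)_n=\tfrac12+\tau Z_n,$$
where $Y_n$ and $Z_n$ are linear combinations of $\xi_{n-1},\dots,\xi_{n+2}$ with coefficients independent of $n$ and $\tau$. Thus (8) gives
$$2\,\mathbb ED(n,k)=\tfrac12m_\tau-c_\tau\mathbf 1_{n=k}+R_\tau(n,k),$$
where
$$m_\tau=\mathbb E\psi(\alpha+\tau\xi_0)+\mathbb E\psi(\beta+\tau Y_0),\qquad c_\tau=\tfrac\tau2\big(\psi(\alpha+\tau)-\psi(\alpha-\tau)\big),$$
$$R_\tau(n,k)=\tau\,\mathbb E\big[(\psi(\beta+\tau Y_n)-\psi(\beta))Z_k\big].$$
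By independence, $R_\tau(n,k)=0$ for $|n-k|>3$.

As $\tau\to0$, we have $m_\tau\to1$. If $p>2$, then $c_\tau\sim(p-1)\tau^2$ and $R_\tau=O(\tau^p)$. If $p<2$, then $c_\tau=\tau^p$ and $R_\tau=O(\tau^2)$. In both cases $R_\tau=o(c_\tau)$ uniformly. Fix a sufficiently small $\tau$ and multiply $(d,g)$ by $(4/m_\tau)^{1/p}$. Lemma 3 is proved. ∎

Increasing $\gamma$ if necessary, we assume from now on that it lies strictly between $1/2$ and $1-1/p$. Fix $\zeta,\delta>0$ with
$$2\zeta=\min\Big\{|1-2\gamma|,\ |1-p+p\gamma|,\ \Big|1-\frac{p\gamma}{p-1}\Big|\Big\},\qquad6\delta<\min\{\zeta,1-\gamma,p-1\}, \tag{9}$$
and put $\kappa(t)=t^{-1-\delta}$. A matrix is *negligible* if it has cost at most $(c_n)$ with $c_n=o(\kappa(n))$. Negligible matrices form a vector space containing all finitely supported matrices indexed by positive integers.

**Lemma 4.** *For $i=1,2$ and $j\ge1$, let the sequences $r_{ij},s_{ij}$ vanish outside $(2^{j-1},2^{j+1})$ and satisfy*
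$$\|r_{ij}\|_\infty=O(1),\qquad\|s_{ij}\|_\infty=O(2^{-j}),\qquad\|(1-S)s_{ij}\|_\infty=O(4^{-j}).$$
*Suppose that $\Sigma=\sum_{i,j}r_{ij}\otimes s_{ij}$ has zero diagonal. Then there is a family whose matrix differs from $\Sigma$ by a negligible matrix and which satisfies*
$$\liminf_{n\to\infty}n^{-\gamma}\|d_1+\dots+d_n\|_p>0. \tag{10}$$

**Proof.** Put $N=2^j$ and $\ell=2^{j-\lceil2\delta j\rceil}$, so that $\ell$ is of order $N^{1-2\delta}$. We may ignore finitely many rows of $\Sigma$, and so assume that $j$ is large and $2\le\ell\le N/12$. All implied constants are independent of $j$.

Divide $[N,2N)$ into intervals $I$ of $\ell$ integers. Let $I^*$ consist of the integers within distance $3\ell$ of $I$, and let $H$ consist of the remaining integers in $[N/2,4N]$. Only four terms of $\Sigma$ can contribute to the rows in $I$. Denote them by $r_i\otimes s_i$, $1\le i\le4$. Each $s_i$ is supported in $I^*\cup H$.

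*Columns in $I^*$.* Fix $k_0\in I$. The block $I\times I^*$ of $\Sigma$ equals
$$\sum_i(r_i\mathbf 1_I)\otimes\big((s_i-s_i(k_0))\mathbf 1_{I^*}\big)+\Big(\sum_is_i(k_0)r_i\mathbf 1_I\Big)\otimes\mathbf 1_{I^*}.$$
Since the diagonal vanishes, for $n\in I$ we have
$$\sum_is_i(k_0)r_i(n)=\sum_i\big(s_i(k_0)-s_i(n)\big)r_i(n).$$
Thus all five terms have size $O(\ell/N^2)=O(N^{-1-2\delta})$. Each $n$ belongs to a bounded number of sets $I^*$, all with $N$ comparable to $n$. The sum of all these blocks is therefore negligible.

*Columns in $H$.* The block $I\times H$ is a sum of four terms $r\otimes s$, where $r=O(1)$ is supported in $I$ and $s=O(1/N)$ is supported in $H$. Add a fifth term with $r=0$ and $s=\mathbf 1_H/N$. We construct one track for each of these five terms.

Let $\varepsilon=N^{-6\delta/p}$. By (9),
$$N^{\gamma-1}=o(\varepsilon),\qquad\varepsilon^{-|p-2|}\le N^\zeta. \tag{11}$$
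Let $Z=I$ if $p>2$, and $Z=H$ if $p<2$. Put
$$g_n=\varepsilon\min\big\{1,\max\{0,\,2-\operatorname{dist}(n,Z)/\ell\}\big\},\qquad e=Ug.$$
Then $e=\varepsilon$ on $Z$, and $e=0$ on the other one of the sets $I,H$. Also, $e=O(\varepsilon)$ and $Vg=O(\varepsilon/\ell)$.

For each $n$, the function $A(\cdot,e_n)$ is an odd increasing bijection of $\mathbb R$. Define $\tilde d$, supported in $I$, by $A(\tilde d_n,e_n)=N^{-\gamma}r_n$, and put $d=N^\gamma s+\tilde d$. Then
$$A(d,e)=N^{-\gamma}r+\tilde a,$$
where $\tilde a$ is supported in $H$. To estimate $\tilde d$ and $\tilde a$, we use
$$A(t,0)=\psi(t),\qquad A(t,\varepsilon)=\frac{p-1}2\int_{\varepsilon-t}^{\varepsilon+t}|v|^{p-2}\,dv.$$

If $p>2$, then $1/2<\gamma<1-1/p$ and $|A(t,\varepsilon)|\ge\varepsilon^{p-2}|t|/2$. Hence
$$\tilde d=O(\varepsilon^{2-p}N^{-\gamma}),\qquad\tilde a=O(N^{(\gamma-1)(p-1)}).$$
If $p<2$, then $1-1/p<\gamma<1/2$ and $A(t,\varepsilon)=O(\varepsilon^{p-2}|t|)$ for $|t|\le\varepsilon/2$. Hence
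$$\tilde d=O(N^{-\gamma/(p-1)}),\qquad\tilde a=O(\varepsilon^{p-2}N^{\gamma-1}).$$
In both cases, (9) and (11) yield
$$\tilde d=O(N^{\gamma-1-\zeta}),\quad\tilde a=O(N^{-\gamma-\zeta}),\quad d=O(N^{\gamma-1}),\quad B(d,e)=O(\varepsilon^{p-1}).$$

By (8), the matrix of $(d,g)$ is
$$r\otimes s+N^{-\gamma}r\otimes\tilde d+\tilde a\otimes d+B(d,e)\otimes Vg.$$
The last three terms have sizes $O(N^{-1-\zeta})$, $O(N^{-1-\zeta})$ and $O(\varepsilon^p/\ell)$, each of which is $O(N^{-1-4\delta})$. For each $j$ there are $O(N^{2\delta})$ tracks, and all sequences involved are supported in $[N/4,5N]$. The tracks thus form a family, and the total error has cost $O(n^{-1-2\delta})$, which is negligible.

Finally, the fifth track has $d=N^{\gamma-1}\mathbf 1_H$ with $|H|\ge N$. Its partial sums are at least $N^\gamma$ for $n\ge4N$. Choosing $N$ with $4N\le n<8N$ gives (10). Lemma 4 is proved. ∎

## 6. Proof of Theorem 3

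Choose a smooth function $\theta\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\theta(t-j)^p=1$. It can be obtained by normalizing the bump function $\exp(-1/(1-t^2))$. For $t>0$ and $j\ge1$, put
$$G(t)=1+\frac p{\chi\delta}t^{-\delta},\qquad u_j(t)=G(t)^{1/p}\theta(\log_2t-j),\qquad h_j(t)=\kappa(t)^{1/p}\theta(\log_2t-j).$$
Extend $u_j$ and $h_j$ by zero. On $[2,\infty)$ we have
$$\sum_ju_j^p=G,\qquad\sum_jh_j^p=\kappa,\qquad\chi\sum_j\psi(u_j)u_j'=\frac{\chi G'}p=-\kappa. \tag{12}$$
With $N=2^j$, the derivatives of orders $k=0,1,2$ satisfy
$$u_j^{(k)}=O(N^{-k}),\qquad h_j^{(k)}=O(\kappa(N)^{1/p}N^{-k}). \tag{13}$$
On bounded sets, $\psi$ is Hölder continuous with exponent $\omega=\min\{1,p-1\}>\delta$.

*Step 1: the distance from $C_2$.* Take the tracks $(0,u_j)$, $j\ge1$. The $j$-th has matrix $\psi(Uu_j)\otimes Vu_j$. By (7) and (13), this differs from $\chi\psi(u_j)\otimes u_j'$ by two terms of size $O(N^{-1-\omega})$ supported in $[N/2,4N]$. Up to a negligible matrix, this family therefore has matrix
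$$\sum_j\chi\psi(u_j)\otimes u_j'.$$
Only boundedly many $j$ contribute at any $n$, so (7) and (12) also give
$$\sum_j|(Uu_j)_n|^p=G(n)+o(1)\to1. \tag{14}$$

*Step 2: a negative diagonal.* With $d^*,g^*$ from Lemma 3, add the finite families that represent the random tracks $(h_jd^*,h_jg^*)$. By (13), both
$$U(h_jg^*)-h_jUg^*\qquad\text{and}\qquad V(h_jg^*)-h_jVg^*$$
are $O(\kappa(N)^{1/p}/N)$. Apply the second line of (8), together with the homogeneity and Hölder continuity of $\psi$. The matrix of each outcome then differs from $h_j(n)^{p-1}h_j(k)D^*(n,k)$ by four terms of size $O(\kappa(N)N^{-\omega})$ supported in $[N/2,4N]$.

Take expectations and sum over $j$. Up to a negligible matrix, the added family has matrix
$$\sum_j\psi(h_j)\otimes h_j-c_*\operatorname{diag}(\kappa(n))+\tilde R,\qquad\tilde R(n,k)=R(n,k)\sum_jh_j(n)^{p-1}h_j(k).$$
Hölder's inequality gives
$$|\tilde R(n,k)|\le\frac{c_*}{30K}\kappa(n)^{1-1/p}\kappa(k)^{1/p}.$$
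Write $\tilde R$ as the sum of its single entries. Each $n$ is a row or column index of at most 13 nonzero entries. Hence $\tilde R$ has cost at most $(13+o(1))c_*\kappa(n)/(30K)$.

*Step 3: approximate cancellation.* Put
$$\Sigma=\sum_j\Big(\chi\psi(u_j)\otimes u_j'+\big(2^{j(1-1/p)}\psi(h_j)\big)\otimes\big(2^{-j(1-1/p)}h_j\big)\Big).$$
Its diagonal vanishes, by (12) for $n\ge2$ and trivially for $n=1$. By (13), Lemma 4 applies to $-\Sigma$. After we add the resulting family, the total matrix is
$$-c_*\operatorname{diag}(\kappa(n))+E,$$
where $E$ has cost at most $(c_n)$, with $c_n\le c_*\kappa(n)/(2K)$ for all large $n$.

*Step 4: exact cancellation.* Add the family that Lemma 2 provides for $-E$. The total matrix becomes $\operatorname{diag}(t_n-c_*\kappa(n))$, and there is $n_0$ such that its diagonal entries are negative for $n>n_0$. For each $n>n_0$, add the track
$$d=(c_*\kappa(n)-t_n)^{1/p}\mathbf 1_{\{n\}},\qquad g=0.$$
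Its matrix has the single nonzero entry $c_*\kappa(n)-t_n$ at $(n,n)$. All rows $n>n_0$ of the total matrix now vanish.

Lemma 1 provides $C_2$ and points with $x_n=Tx_{n-1}$ for $n>n_0$. Adding coordinates can only increase the lower bounds in that lemma. Hence (14) and (10) give
$$\liminf_{n\to\infty}\operatorname{dist}(x_n,C_2)\ge1,\qquad\liminf_{n\to\infty}n^{-\gamma}\|x_n\|>0.$$
The mapping $T$ is homogeneous, so we may start from $2x_k$ with $k$ large. Then every iterate is at distance at least 1 from $C_2$. Running the construction with a slightly larger exponent gives $n^{-\gamma}\|x_n\|\to\infty$. Theorem 3 is proved. ∎

## 7. Conclusions

For relaxed nearest point projections in a uniformly convex and uniformly smooth Banach space, the feasibility conclusions of [6] remain true for two sets, one of which is bounded. This includes the summable perturbations used in superiorization. In $\ell_p$, $1<p<\infty$, $p\ne2$, neither restriction can be removed: three segments can produce a cycle, and two subspaces can produce an orbit that escapes to infinity while staying away from one of them. For unrelaxed alternating projections, the supremum of the possible growth exponents is exactly $\max\{1/2,1-1/p\}$.

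The two-subspace construction is infinite-dimensional. It does not decide whether two intersecting unbounded convex sets can behave in this way in $\ell_p^d$.

## References

1. von Neumann, J. On rings of operators. Reduction theory. *Ann. Math.* **1949**, 50, 401–485.
2. Bregman, L.M. The method of successive projection for finding a common point of convex sets. *Soviet Math. Dokl.* **1965**, 6, 688–692.
3. Reich, S.; Zalas, R. Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843.
4. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, 57, 35–61.
5. Kopecká, E.; Paszkiewicz, A. Strange products of projections. arXiv:1508.05029.
6. Zaslavski, A.J. Superiorization with a projected subgradient algorithm on the solution sets of common fixed point problems. *Mathematics* **2023**, 11.
7. Censor, Y.; Zaslavski, A.J. Convergence and perturbation resilience of dynamic string-averaging projection methods. *Comput. Optim. Appl.* **2013**, 54, 65–76.
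8. Stiles, W.J. A solution to Hirschfeld's problem. *Nieuw Arch. Wisk.* **1965**, 13, 116–119.
9. Stiles, W.J. Closest-point maps and their products. *Nieuw Arch. Wisk.* **1965**, 13, 212–225.
10. Bruck, R.E.; Reich, S. Nonexpansive projections and resolvents of accretive operators in Banach spaces. *Houston J. Math.* **1977**, 3, 459–470.
11. Bargetz, C.; Klemenc, J.; Reich, S.; Skorokhod, N. On angles, projections and iterations. arXiv:2004.07540.
12. Pinkus, A. The alternating algorithm in a uniformly convex and uniformly smooth Banach space. *J. Math. Anal. Appl.* **2015**, 421, 747–753.
13. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **2017**, 161, 307–345.
14. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **1967**, 73, 591–597.
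15. Xu, H.-K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, 16, 1127–1138.
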